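# A critical forecast horizon for honest tail extrapolation in GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk forecasts often concern events that are rarer than any in the sample and lie many steps ahead. Given $n$ observations, we study the conditional $(1-p)$-quantile of the observation $h$ steps ahead, where $p=n^{-\lambda+o(1)}$, $\lambda\ge1$, and $h$ may grow with $n$ or be infinite. The model is a covariance-stationary GARCH of any order. Its innovations are independent, with an unknown smooth density and an unbounded, regular right tail of exponent larger than four, possibly infinite.

We first require coverage under local perturbations of the innovation law that obey only a bound on the $r$th moment. For horizons of at least logarithmic order, we find the exact exponent of the shortest attainable relative length. If $\lambda>1$ and $r$ exceeds the tail index of the stationary series, there is a critical horizon $\tau_c\log n$: the relative length can decay polynomially beyond it, and cannot before it. We then construct a Bayesian-bootstrap posterior whose credible intervals have asymptotically exact coverage at every horizon under a second-order Pareto condition. Under an explicit moment and horizon condition, it needs neither a threshold nor a tail model, and its relative length is $n^{-1/2+o(1)}$.

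## 1 Introduction

Estimating a quantile beyond the range of the data is usually thought to require a model for the tail. For time series, the theory has concentrated on two targets. One is the marginal quantile (Drees, 2003). The other is the one-step conditional quantile (McNeil and Frey, 2000; Chan et al., 2007; Hoga, 2019). Carl, Padoan and Rizzelli (2025) obtain Bayesian intervals with correct asymptotic coverage for both, from $k=o(n)$ exceedances and under a negligible-bias condition. Their interest-rate analysis also needs the horizons in between, for which they propose a procedure without a theorem.

This article treats the whole range of horizons in GARCH models, and shows that the nature of the problem changes along it. An extreme value tomorrow requires one exceptional innovation, about which the sample says little. An extreme value many steps ahead can arise from a run of ordinary innovations, whose law the sample determines well. Once the second mechanism dominates, a moment bound can replace the tail model.

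Several ingredients are known. Tails at fixed horizons were computed by Brummelhuis and Guégan (2005). The logarithmic time scale appears in the large deviations of stochastic recursions (Buraczewski et al., 2016). The stationary tail index of Kesten (1973) is root-$n$ estimable in GARCH(1,1) (Berkes, Horváth and Kokoszka, 2003). Closest in spirit is the work of Huang, Lam and Liu (2024). For sums of independent variables, they show that truncating the input law can be harmless for light tails and damaging for heavy ones, and they examine the bootstrap numerically. These works do not locate the horizon at which honest inference becomes possible.

We proceed in two directions. First, we determine the limit of extrapolation under a moment bound (Theorem 3.1 and Corollary 3.2). Write $Q_h(p)$ for the target. For $\lambda>1$, polynomial accuracy is possible exactly when $Q_h(p)/Q_h(np)$ exceeds $n^{1/r}$ by a power of $n$. In words, one unseen shock, of probability $1/n$ and size $n^{1/r}$, must be unable to compete with the dynamics.

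Second, we prove a Bernstein–von Mises theorem in which horizon and level vary together (Theorem 3.3). Its rate starts from the usual $k^{-1/2}$ at fixed horizons and can reach $n^{-1/2}$ at long ones, up to factors $n^{o(1)}$.

Unlike Carl, Padoan and Rizzelli, we require a correctly specified GARCH filter with independent innovations. The target is a single future observation, not a cumulative loss. The results are asymptotic, and no numerical study is attempted. Section 2 sets out the model, Section 3 states the results, and the Supplement contains the proofs.

## 2 Background

### 2.1 Statistical model and forecast setting

Consider
$$Y_i=\sigma_iX_i,\qquad \sigma_i^2=\omega+\sum_{j=1}^q a_jY_{i-j}^2+\sum_{j=1}^{q'}b_j\sigma_{i-j}^2,\qquad q\ge1,\ q'\ge0 .$$
We observe $Y_{1-l},\dots,Y_n$, where $l=\lceil\log^2n\rceil$ values are used to start the filter. Let $\xi$ be the vector of logarithms of the coefficients, $\xi_0$ its true value, and $\sigma_i(\xi)$ the filtered volatility.

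**Model Conditions (MC).**

(a) All coefficients are positive, $\sum a_j+\sum b_j<1$, and the polynomials $\sum a_jx^j$ and $1-\sum b_jx^j$ have no common root. The series is stationary. The $X_i$ are i.i.d. with law $F_0$, and $\mathbb EX_1^2=1$.

(b) $F_0$ has a continuously differentiable density $f_0$ with $f_0(0)>0$. Its right endpoint is infinite, and $-\log\overline F_0(x)/\log x\to\beta\in(4,\infty]$. For every $0<\theta<\beta$, the function $|x|^{\theta+1}\{f_0(x)+|xf_0'(x)|\}$ is bounded.

These conditions do not place $F_0$ in a domain of attraction. Where a tail model is needed, we add the following.

**Second-Order Condition (SOC).** We have $\beta<\infty$ and $f_0(\pm x)=x^{-\beta-1}\{C_\pm+O(x^{-\nu})\}$ as $x\to\infty$, with $C_+>0$, $C_-\ge0$ and $\nu>0$.

Let $\hat\xi$ be the Gaussian quasi-maximum likelihood estimator, computed over a compact set on which $\sum b_j<1$ and whose interior contains $\xi_0$. Put $D_i=\nabla\log\sigma_i(\xi_0)$. Under MC, $\hat\xi-\xi_0=O_{\mathbb P}(n^{-1/2})$ and $\mathbf I=\mathbb ED_1D_1^\top$ is nonsingular (Francq and Zakoïan, 2004, Theorems 2.1–2.2).

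The target is
$$Q=Q_h(p)=\inf\{y\ge0:\mathbb P(Y_{n+h}>y\mid Y_n,Y_{n-1},\dots)\le p\}.$$
For $h=\infty$ it is the stationary quantile.

To represent $Q$, set missing coefficients to zero and define the *state*
$$V_t=\omega+\sum_{j\ge t}(a_jY_{n+t-j}^2+b_j\sigma_{n+t-j}^2),\qquad 1\le t\le\infty .$$
Write $V(\xi)$ for its filtered version. For independent nonnegative variables $U_0,U_1,\dots$, put $W_0=1$ and
$$W_m=\sum_{j=1}^m(a_jU_m^2+b_j)W_{m-j},\qquad \Sigma^2=\sum_{0\le m<h}V_{h-m}W_m,\qquad T=U_0\Sigma. \tag{2.1}$$
Let $\mathcal Q(\xi,V,G,H)$ be the $(1-p)$-quantile of $T$ when $U_0$ has survival function $H$ and the other $U_m$ have survival function $G$. It is nondecreasing in all four arguments, and we treat it as computed exactly.

Iterating the volatility recursion, with $U_0=X_{n+h}^+$ and $U_m=|X_{n+h-m}|$, gives
$$Q=\mathcal Q(\xi_0,V,G_0,H_0),$$
where $G_0$ and $H_0$ are the survival functions of $|X_1|$ and $X_1^+$.

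### 2.2 Preliminary results on tail exponents

Throughout,
$$-\frac{\log p}{\log n}\to\lambda\in[1,\infty),\qquad \frac h{\log n}\to\tau\in[0,\infty].$$

The variable $W_m$ is a sum over decreasing paths from $m$ to $0$. Keeping only the paths through $m$ gives $W_{m+m'}\ge W_mW'_{m'}$, where $W'_{m'}$ is an independent copy of $W_{m'}$. Hence
$$\Lambda(\theta)=\lim_m\Lambda_m(\theta)=\sup_m\Lambda_m(\theta),\qquad \Lambda_m(\theta)=m^{-1}\log EW_m^{\theta/2},$$
exists. It is convex, finite on $[0,\beta)$ and infinite beyond $\beta$. Moreover $\Lambda(2)<0$, and $\Lambda_1(\theta)/\theta\to\infty$ because $X_1$ is unbounded. For GARCH(1,1), $\Lambda(\theta)=\log\mathbb E(a_1X_1^2+b_1)^{\theta/2}$.

The tail index of the stationary series is $\kappa=\sup\{\theta<\beta:\Lambda(\theta)\le0\}>2$. Define
$$J(v)=J_\tau(v)=\sup_{0\le\theta<\beta}\{\theta v-\tau\Lambda^+(\theta)\},\qquad J_\infty(v)=\kappa v^+ .$$
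Suppose $\tau>0$ or $\beta<\infty$. Then $J$ is finite, convex, zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Let $z$ solve $J(z)=\lambda$, and let $\theta_*\in[\kappa,\beta]$ be the left derivative of $J$ at $z$. Section A shows that $Q=n^{z+o_{\mathbb P}(1)}$.

A shock of size $n^s$ can multiply the probability of exceeding $Q$ by about $n^{g(s)}$, where
$$g(s)=\lambda-J(z-s),\qquad s\ge0 .$$
This function is concave and nondecreasing, with $g(0)=0$ and $g(s)\le\min(\theta_*s,\lambda)$. The probability of such a shock can be estimated with error about $n^{-(1+\beta s)/2}$. This leads to the exponent
$$R(s_0)=\min_{0\le s\le s_0}\Big\{\frac{1+\beta s}2-g(s)\Big\}.$$
When $\beta=\infty$, we set $R(1/\beta)=1/2$.

## 3 Inference across forecast horizons

### 3.1 Extrapolation under a moment bound

Fix $2<r<\beta$ and $M>\int|x|^r\,dF_0$, and let $\mathcal F=\{F:\int|x|^r\,dF\le M\}$. A *perturbation* of the true model $\mathbb P_0$ is a sequence $\mathbb P_n$ in which the innovations from time $1-l$ onwards have a law $F_n\in\mathcal F$, with $F_n^{\otimes(n+l)}$ contiguous to $F_0^{\otimes(n+l)}$. We do not normalise the second moment of $F_n$, since it can be absorbed into the coefficients.

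An interval is *locally honest* at level $1-\alpha$ if, along every perturbation, its probability of covering the quantile of $\mathbb P_n$ has lower limit at least $1-\alpha$.

Our interval passes a confidence band through the dynamics, in the spirit of Donoho (1988). Let $\hat V=V(\hat\xi)$ and $\hat X_i=Y_i/\sigma_i(\hat\xi)$. Let $\hat G$ and $\hat H$ be the empirical survival functions of $|\hat X_i|$ and $\hat X_i^+$, $1\le i\le n$. With $\eta=n^{-1/2}\log^2n$, put
$$\hat G^+(x)=\min\Big\{1,\,Mx^{-r},\,\big(\hat G(xe^{-\eta})^{1/2}+\eta\big)^2\Big\},\qquad \hat G^-(x)=\big(\hat G(xe^{\eta})^{1/2}-\eta\big)_+^2,$$
and define $\hat H^\pm$ likewise. Set
$$Q^\pm=\mathcal Q(\hat\xi\pm\eta\mathbf 1,\,e^{\pm\eta}\hat V,\,\hat G^\pm,\hat H^\pm),\qquad \rho=\min\{R(1/\beta),\,1-g(1/r)\}.$$

**Theorem 3.1.** *Assume MC and $\tau>0$, with $r$ and $M$ as above. Let $\epsilon>0$.*

1. *Along every perturbation, $[Q^-,Q^+]$ covers the target, simultaneously for all $h$ and $p$, with probability tending to one.*
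2. *If $\rho>0$, then with $\mathbb P_0$-probability tending to one, $\log(Q^+/Q^-)\le n^{-\rho+\epsilon}$ and the interval contains $\mathcal Q(\hat\xi,\hat V,\hat G,\hat H)$.*
3. *Let $[A_n,B_n]$ be any locally honest interval. If $\rho\ge0$, then*
$$\liminf_n\mathbb P_0\{B_n\ge(1+n^{-\rho-\epsilon})A_n\}\ge1-2\alpha .$$
*If $\rho<0$, the same bound holds for the event $\{B_n\ge n^cA_n\}$, for some $c>0$.*

The interval attains the optimal exponent without knowledge of $\beta$ or $\Lambda$. The point estimator in part 2 is filtered historical simulation (Barone-Adesi et al., 1999).

**Corollary 3.2.** *Assume MC, $\lambda>1$ and $\alpha<1/2$, and let $\tau\in[0,\infty]$. Call extrapolation feasible if some locally honest interval satisfies $\log(B_n/A_n)=O_{\mathbb P_0}(n^{-c})$ for some $c>0$.*

1. *If $r\le\kappa$, extrapolation is not feasible at any horizon.*
2. *If $r>\kappa$, there is $\tau_c\in(0,\infty)$ such that extrapolation is feasible if and only if $\tau>\tau_c$. Here $\tau_c$ is the largest solution of*
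$$J_\tau^{-1}(\lambda)-J_\tau^{-1}(\lambda-1)=1/r .$$
3. *Suppose $r>\kappa$ and $\Lambda$ is differentiable at $r$, as it is for GARCH(1,1). Put $\mathcal I_r=r\Lambda'(r)-\Lambda(r)$. Then $(\lambda-1)/\mathcal I_r<\tau_c<\lambda/\mathcal I_r$. For each $\tau<\tau_c$ there is $c>0$ such that every locally honest interval has $B_n\ge n^cA_n$ with probability at least $1-2\alpha-o(1)$.*

### 3.2 Bayesian inference

We use a pseudo-posterior based on the Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994). Draw independent standard exponential weights $w_1,\dots,w_n$. With $\hat D_i=\nabla\log\sigma_i(\hat\xi)$ and $\hat{\mathbf I}=n^{-1}\sum\hat D_i\hat D_i^\top$, set
$$\tilde\xi=\hat\xi+\frac12\hat{\mathbf I}^{-1}\frac{\sum w_i\hat D_i(\hat X_i^2-1)}{\sum w_i}.$$
Let $\tilde G$ and $\tilde H$ be the weighted empirical survival functions of $|Y_i|/\sigma_i(\tilde\xi)$ and $Y_i^+/\sigma_i(\tilde\xi)$. There are two versions of the procedure.

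**(N) No tail model.** Use $\tilde G$ and $\tilde H$ as they are.

**(P) Pareto tail.** Above $u=n^{s_0}$, replace $\tilde G(x)$ by $\tilde G(u)(x/u)^{-1/\tilde\gamma}$, where $\tilde\gamma=\tilde G(u)^{-1}\int_u^\infty\tilde G(x)x^{-1}dx$ is the weighted Hill estimator. Treat $\tilde H$ in the same way. Splicing a fitted tail to residuals follows McNeil and Frey (2000).

The posterior $\varPi_n$ is the law, given the data, of $\tilde Q=\mathcal Q(\tilde\xi,V(\tilde\xi),\tilde G,\tilde H)$. Let $\hat Q$ be the value obtained with all weights equal to one.

**Theorem 3.3.** *Assume MC and one of the following.*

- *Version (N) is used, $\tau>0$ and $2\theta_*<\beta$. Put $\rho^\star=1/2$.*
- *Version (P) is used, SOC holds, $1/(\beta+2\nu)<s_0<1/\beta$, and $\tau\in[0,\infty]$ is arbitrary. Put $\rho^\star=R(s_0)>0$.*

*Then there are scales $\varsigma_n=n^{-\rho^\star+o_{\mathbb P}(1)}$ for which the following hold.*

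1. *We have $\varsigma_n^{-1}\log(\hat Q/Q)\to\mathcal N(0,1)$ in distribution, and*
$$\sup_x\big|\varPi_n\{\varsigma_n^{-1}\log(\tilde Q/\hat Q)\le x\}-\mathcal N((-\infty,x];0,1)\big|=o_{\mathbb P}(1).$$
2. *The equal-tailed $(1-\alpha)$-credible interval has coverage $1-\alpha+o(1)$ and relative length $n^{-\rho^\star+o_{\mathbb P}(1)}$.*
3. *In version (N), if $2\theta_*<r$, the coverage is $1-\alpha+o(1)$ along every perturbation.*

**Remark 3.4.** Under SOC, the lower bound of Theorem 3.1(3) holds at all horizons with exponent $R(1/(\beta+2\nu))$, even if coverage is required only along perturbations that satisfy SOC uniformly in $n$ (see Section D). The exponent of version (P) approaches this value as $s_0\downarrow1/(\beta+2\nu)$.

**Example 3.5.** Student innovations with $\beta>4$ degrees of freedom satisfy SOC with $\nu=2$. Let $k=nu^{-\beta}$. At fixed horizons $g(s)=\beta s$ on $[0,s_0]$, so version (P) has rate $k^{-1/2}n^{o(1)}$. If $2\kappa\le\beta$ and $\tau$ is large enough, the same posterior has rate $n^{-1/2+o(1)}$.

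**Example 3.6.** Gaussian innovations have $\beta=\infty$, so version (N) applies for every $\tau>0$. This includes the marginal quantile of the ARCH(1) model simulated by Carl, Padoan and Rizzelli (2025). Here $\rho=\min\{1/2,1-g(1/r)\}$. If $\lambda>1$, $r>\kappa$ and $0<\tau\le\tau_c$, the credible interval has exact coverage at $\mathbb P_0$ but cannot be locally honest. Pointwise coverage therefore does not reveal the critical horizon.

## Supplement

The constants $c,C>0$ may change from line to line. We write $A\lesssim B$ if, for every $\epsilon>0$, $A\le n^\epsilon B$ for large $n$, uniformly in the displayed variables. For random quantities, this is required with probability tending to one.

The symbols $P$ and $E$ refer to (2.1) under the true laws, with the state held fixed. The state is tight, so we restrict to $\omega\le V_t\le\log n$. All estimates are uniform on this set. Unless stated otherwise, MC holds, and either $\tau>0$ or SOC holds.

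### A. Tail estimates

The variable $T^2$ is affine in each $U_m^2$, with nonnegative coefficients. Multiplying $U_m$ by $x\ge1$ therefore multiplies $T$ by at most $x$. For any product law $P'$ and any nondecreasing $\psi\ge0$, this gives
$$E'\{\psi(T)\mid U_m=x\}\le E'\psi(xT)\big/P'(U_m\ge1),\qquad x\ge1. \tag{A.1}$$
The same holds for $\Sigma$.

**Reduction to $\tau<\infty$.** Suppose $\xi$ is close to $\xi_0$ and $E'U_m^2$ is close to one for $m\ge1$, as is the case for all laws used below. The recursion (2.1) gives $E'W_m\le\zeta^m$ for some $\zeta<1$.

If $\tau=\infty$, let $\check T$ retain only the terms $m<A\log n$. For large $A$, Markov's inequality gives
$$P'(\check T>y)\le P'(T>y)\le P'\{(1+1/n)\check T>y\}+p/n .$$
These errors are negligible in every estimate below. By convexity and $\Lambda(2)<0$, we have $\Lambda^+(\theta)\ge c(\theta-\kappa)$. Hence $J_A=J_\infty$ on $(-\infty,z+1]$ for large $A$. We may thus assume $\tau<\infty$, so that $h=O(\log n)$.

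Put $f^*(x)=\sup_{y\ge x}\{yf_0(y)+y^2|f_0'(y)|\}$. This function is bounded, nonincreasing, and $O(x^{-\theta})$ for each $\theta<\beta$.

**Lemma A.1.**

*(i) Locally uniformly in $v$,*
$$P(T>n^v)=n^{-J(v)+o(1)},\qquad P(\Sigma>n^v)+Ef^*(n^v/\Sigma)\lesssim n^{-J(v)} .$$
*If $\tau>0$, also $P(\Sigma>n^v)=n^{-J(v)+o(1)}$.*

*(ii) We have $Q=n^{z+o(1)}$. The function $\pi(t)=P(T>Qe^t)/p$ satisfies $\pi(0)=1$ and $-\pi'(t)=n^{o(1)}$, uniformly in $|t|\le1$.*

*Proof.* For $2\le\theta<\beta$, Minkowski's inequality and $\Lambda_m\le\Lambda$ give
$$E\Sigma^\theta\le(h\log n)^{\theta/2}e^{h\Lambda^+(\theta)}=n^{\tau\Lambda^+(\theta)+o(1)}. \tag{A.2}$$
For $v>0$, the supremum defining $J(v)$ may be restricted to these $\theta$. This proves the upper bounds in (i), which are trivial for $v\le0$. If $\tau=0$, the lower bound follows from $T\ge\sqrt\omega\,U_0$.

Now let $0<t<\tau$ and $v'>v>0$. The variable $\Sigma^2/\omega$ dominates a product of $\lfloor t\log n/m\rfloor$ independent copies of $W_m$. Cramér's theorem gives
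$$\limsup_n\frac{-\log P(\Sigma>n^v)}{\log n}\le\sup_{\theta\ge0}\{\theta v'-t\Lambda_m(\theta)\}.$$
Along $m=2^j$, the functions in braces decrease. They are upper semicontinuous and tend to $-\infty$ as $\theta\to\infty$. Their suprema therefore converge to $\sup_\theta\{\theta v'-t\Lambda(\theta)\}$.

For $0<t_0<t_1<\tau$, the minimax theorem yields
$$\min_{t_0\le t\le t_1}\ \sup_{0\le\theta<\beta}\{\theta v'-t\Lambda(\theta)\}\le J_{t_1}(v')+t_0\sup_\theta\Lambda^-(\theta).$$
The last supremum is finite, and $J_t(v)=tJ_1(v/t)$ is continuous. Letting $t_0\downarrow0$, $t_1\uparrow\tau$ and $v'\downarrow v$ proves the lower bound for $\Sigma$. It transfers to $T$ because $P(T>y)\ge\overline F_0(1)P(\Sigma>y)$. Monotonicity gives the case $v\le0$ and local uniformity.

For (ii), the order of $Q$ follows from (i), and $T$ has no positive atoms. With $y=Qe^t$,
$$-p\,\pi'(t)=E\{(y/\Sigma)f_0(y/\Sigma)\}\lesssim p .$$
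For the reverse bound when $\tau>0$, restrict to $yn^\epsilon<\Sigma\le yn^{2\epsilon}$. This event has probability $n^{-J(z+\epsilon)+o(1)}$, and the integrand is at least $cn^{-2\epsilon}$ on it. Let $\epsilon\downarrow0$. When $\tau=0$, (A.2) gives $\sqrt\omega\le\Sigma\le n^\epsilon$ with probability tending to one, and SOC gives the bound. ∎

### B. Perturbing the innovation law

Put $\Phi(x)=n^{g(\log x/\log n)}$ for $x\ge1$. By concavity, $\Phi(xx')\le\Phi(x)\Phi(x')$. Also $\Phi(x)\le\min(x^{\theta_*},n^\lambda)$, so that $E\Phi(1+U_m)\lesssim1$.

For a nonincreasing function $\Delta\ge0$ on $[0,\infty)$, define
$$\varepsilon=\varepsilon(\Delta)=\sum_{j\ge0}\Delta(2^j-1)\Phi(2^j).$$
For a product law $P'$, let $K_m(x)=P'(U_m>x)-P(U_m>x)$. Let $\mathcal P$ be the set of product laws with $|K_m|\le\Delta$ for all $m<h$. Finally, let $\phi_m(x)=P(T>Q\mid U_m=x)$.

**Lemma B.1.** *Suppose $\varepsilon\le n^{-c}$. The following hold uniformly over $P'\in\mathcal P$.*

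*(i) For $|\log(y/Q)|\le1$, we have $|P'(T>y)-P(T>y)|\lesssim p\varepsilon$.*

*(ii) Put $b=\varepsilon^{1/2}$ and $\delta=\varepsilon^{3/4}$. Suppose also that*
$$|K_m(x')-K_m(x)|\le n^{-c}\Delta(x)\quad\text{whenever }1\le\frac{1+x'}{1+x}\le e^b. \tag{B.1}$$
*Let $T'$ have the form (2.1), with $e^{-\delta}T\le T'\le e^\delta T$, and let $|\log(y/Q)|\le\delta$. Then*
$$P'(T'>y)-P(T'>y)=\sum_{m<h}\int K_m\,d\phi_m+O(n^{-c}p\varepsilon).$$

*Proof.* Let $\mu_m$ be the difference of the two laws of $U_m$. For bounded, nonnegative, nondecreasing and left-continuous $\phi$,
$$\Big|\int\phi\,d\mu_m\Big|=\Big|\int K_m\,d\phi\Big|\le\sum_j\Delta(2^j-1)\phi(2^{j+1}). \tag{B.2}$$

(i) Put $\Psi(y)=n^{-J(\log y/\log n)}$. Convexity of $J$ gives $\Psi(y/x)\lesssim\Psi(y)\Phi(x)$ for $y\le eQ$ and $x\ge1$. Define the finite number
$$\Xi=\sup_{P'\in\mathcal P}\ \sup_{0<y\le eQ}P'(T>y)/\Psi(y).$$
Pass from $P$ to $P'$ one coordinate at a time. Every intermediate law lies in $\mathcal P$ and gives $\{U_m\ge1\}$ probability at least $c$. By (A.1) and (B.2),
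$$|P'(T>y)-P(T>y)|\le Ch\,\Xi\sum_j\Delta(2^j-1)\Psi(2^{-j-1}y)\lesssim\Xi\,\varepsilon\,\Psi(y).$$
Lemma A.1 now gives $\Xi\le n^{o(1)}+\Xi/2$. Thus $\Xi\lesssim1$, and (i) follows.

(ii) Applying the coordinate replacement twice gives
$$P'(T'>y)-P(T'>y)=\sum_m\int\bar\phi_m\,d\mu_m+\sum_{m'<m}\iint\phi_{mm'}\,d\mu_m\,d\mu_{m'} .$$
Here $\bar\phi_m(x)=P(T'>y\mid U_m=x)$, and $\phi_{mm'}$ is the corresponding probability given two coordinates, under a law in $\mathcal P$. The latter is nondecreasing in each argument. By (A.1) and the bound on $\Xi$,
$$\phi_{mm'}(x,x')\lesssim p\,\Phi(1+x)\Phi(1+x').$$

Write $\|\mu\|=\int\Phi(1+x)\,d|\mu|$, so that $\|\mu_m\|\lesssim1$. Let $\mu_m^s$ be the signed measure of total mass zero whose tail function is
$$K_m^s(x)=b^{-1}\int_0^bK_m\big((1+x)e^t-1\big)\,dt .$$
It has density at most $2\Delta(x)/\{b(1+x)\}$ in absolute value, and an atom at zero of size at most $\Delta(0)$. Hence $\|\mu_m^s\|\le C\varepsilon/b$. By (B.1), $|K_m-K_m^s|\le n^{-c}\Delta$.

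In each double integral, write $\mu_{m'}=\mu_{m'}^s+(\mu_{m'}-\mu_{m'}^s)$. For the first part, apply (B.2) in coordinate $m$. For the second, apply it in coordinate $m'$. The total is $\lesssim p(\varepsilon^2/b+n^{-c}\varepsilon)$.

It remains to replace $\bar\phi_m$ by $\phi_m$. Their integrals against $\mu_m-\mu_m^s$ are $\lesssim n^{-c}p\varepsilon$. For the smooth part, use
$$|\bar\phi_m(x)-\phi_m(x)|\le P\{|\log(T/Q)|\le2\delta\mid U_m=x\}.$$
If $m\ge1$, integrating out $U_0$ and applying (A.1) bounds this by
$$C\delta\,Ef^*\big(Q/\{e(1+x)\Sigma\}\big)\lesssim\delta p\,\Phi(1+x).$$
If $m=0$, it vanishes at zero. By Fubini's theorem, its integral against $\Delta(x)\,dx/(1+x)$ is at most $4\delta E\Delta(Q/(e\Sigma))\lesssim\delta p\varepsilon$.

In both cases the smooth part contributes $\lesssim p\varepsilon\delta/b=p\varepsilon^{5/4}$. There are $O(\log^2n)$ terms in all, which completes the proof. ∎

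### C. The filter and its residuals

**Lemma C.1.** *With probability tending to one, the derivatives of order $j\le3$ of $\log\sigma_i(\xi)$ and $\log V_t(\xi)$ are at most $C\log^jn$ in absolute value, uniformly in $1\le i\le n$, in $t$, and in $\xi$ near $\xi_0$. These derivatives have all moments.*

*The sample means of $D_i$ and $D_iD_i^\top$ converge at rate $n^{-1/2}$. The pair $(\log V,\nabla\log V(\xi_0))$ is within $o_{\mathbb P}(1/n)$ of a pair independent of $(X_i)_{i\le n-l}$.*

*Proof.* With an infinite past,
$$\sigma_i^2(\xi)=\sum_{m\ge0}B_m\Big(\omega+\sum_ja_jY_{i-m-j}^2\Big).$$
Here $B_m\le C\zeta^m$ is a polynomial in the $b_j$, of degree at most $m$, with nonnegative coefficients. The effect of starting the filter at time $1-l$ is thus geometrically small in $l$, and is ignored from now on.

A derivative of order $j$ in $\xi$ multiplies the $m$th term by at most $(m+1)^j$. Split the sum at $m_0$ and apply Markov's inequality to the remainder. The ratio of such a derivative to $\sigma_i^2(\xi)$ exceeds $(m_0+1)^j+1$, somewhere near $\xi_0$, with probability at most $Ce^{-cm_0}$. This proves the derivative and moment bounds. The same argument applies to $V_t$.

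Next, replace the innovations up to time $i-m$ by independent copies. Since $EW_j\le\zeta^j$, this changes $\sigma_i^2$ and its gradient by $O(e^{-cm})$ in $L^1$. Because $\sigma_i^2\ge\omega$ and $D_i$ has all moments, $D_i$ changes by $O(e^{-cm})$ in $L^4$. The relevant covariances are therefore summable. Taking $m=l$ gives the last claim. ∎

Below, the weights $w_i$ are either exponential or all equal to one. Expand the weighted score $n^{-1}\sum w_i\nabla\log\sigma_i(\xi)\{Y_i^2/\sigma_i^2(\xi)-1\}$ at $\xi_0$. By Lemma C.1, its derivative is $-2\mathbf I+O_{\mathbb P}(n^{-1/2})$, and its second derivatives are $\lesssim1$ for $|\xi-\xi_0|\le\eta$. The unweighted score vanishes at $\hat\xi$. Hence
$$\tilde\xi-\xi_0=\frac1{2n}\mathbf I^{-1}\sum_iw_iD_i(X_i^2-1)+O_{\mathbb P}(n^{-1+o(1)}). \tag{C.1}$$

The next lemma is a weighted, quantitative version of the usual residual expansion (compare Berkes and Horváth, 2003). Take $\vartheta>2$ such that $(1+|x|)^{2\vartheta+1}f_0(x)$ is bounded, and put
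$$\Delta_1(x)=n^{-1/2}(1+x)^{-\vartheta},\qquad \Delta_2(x)=\min\{n^{-1},(1+x)^{-2\vartheta}\}\le\Delta_1(x).$$

**Lemma C.2.** *Let $K$ be the weighted empirical survival function of $|Y_i|/\sigma_i(\xi)$ minus $G_0$, and let*
$$L(x)=\frac1n\sum_iw_i\{\mathbb 1(|X_i|>x)-G_0(x)\}+xG_0'(x)\,\mathbb ED_1^\top(\xi-\xi_0).$$
*Let $n^{-1/2}\le b\le1$. Uniformly in $|\xi-\xi_0|\le n^{-1/2}\log n$, $x\ge0$ and $1\le(1+x')/(1+x)\le e^b$,*
$$|K|\lesssim\Delta_1,\qquad |K-L|\lesssim n^{-1/4}\Delta_1+\Delta_2,\qquad |K(x')-K(x)|\lesssim b^{1/2}\Delta_1(x)+\Delta_2(x).$$
*The same holds for the positive parts, with $H_0$ in place of $G_0$.*

*Proof.* With probability tending to one, no innovation or residual exceeds $x_n=n^{1/(2\vartheta)}\log n$ in absolute value. Beyond $x_n$ we then have $|K|+|L|\le C\Delta_2$. Below $x_n$ we have $n^{-1}\lesssim\Delta_2$.

For predictable thresholds $\mathbf t=(t_i)$, put
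$$Z(\mathbf t)=n^{-1}\sum_i\{w_i\mathbb 1(|X_i|>t_i)-G_0(t_i)\}.$$
Suppose all $1+t_i$ and $1+t_i'$ are within a factor $e^{b'}$ of $1+x$, with $b'\le2$. The conditional probability that $|X_i|$ lies between $t_i$ and $t_i'$ is at most $Cb'(1+x)^{-2\vartheta}$. Bernstein's inequality for martingales gives
$$|Z(\mathbf t)|\le(\Delta_1(x)+n^{-1})\log^2n,\qquad |Z(\mathbf t)-Z(\mathbf t')|\le(\sqrt{b'}\Delta_1(x)+n^{-1})\log^2n,$$
outside an event whose probability is smaller than every power of $1/n$.

Take $t_i=x\sigma_i(\xi)/\sigma_i$, with the ratio truncated to $[e^{-C\eta},e^{C\eta}]$. By Lemma C.1, the truncation is inactive with probability tending to one. Apply the bounds to the thresholds $(t_i\pm1/n)_+$, for $(\xi,x)$ on a grid of mesh $n^{-3}$. These bracket all off-grid thresholds. Since $f_0$ is bounded, bracketing costs $O(1/n)$, so the bounds are uniform.

Taylor's formula and Lemma C.1 give
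$$n^{-1}\sum_iG_0(t_i)=G_0(x)+xG_0'(x)\,\mathbb ED_1^\top(\xi-\xi_0)+O\big(n^{-1+o(1)}(1+x)^{-\vartheta}\big).$$
Use $b'\asymp\eta$ to compare $\xi$ with $\xi_0$, and $b'=b+O(\eta)$ to compare $x'$ with $x$. Dividing by $n^{-1}\sum w_i=1+O_{\mathbb P}(n^{-1/2})$ gives the three claims. ∎

### D. Proofs for Section 3.1

**Proof of Theorem 3.1(1).** Let $\mathcal R_n$ be the event that all components of $\hat\xi-\xi_0$, all $\log\{\sigma_i(\hat\xi)/\sigma_i\}$ with $1\le i\le n$, and all $\log(\hat V_t/V_t)$ are at most $\eta$ in absolute value. By Lemma C.1 and contiguity, $\mathbb P_n(\mathcal R_n)\to1$.

A binomial proportion $\hat a$ with mean $a$ satisfies $\mathbb P(|\sqrt{\hat a}-\sqrt a|\ge t)\le2e^{-nt^2}$ (Okamoto, 1959). Apply this to uniform variables, on a grid of mesh $\eta/2$ for $\sqrt a$, and use the quantile transform. For any innovation law, the square roots of the empirical and true survival functions then differ by at most $\eta$ everywhere, outside an event of probability $C\eta^{-1}e^{-n\eta^2/4}$.

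When both properties hold, the true survival functions lie between $\hat G^\pm$ and between $\hat H^\pm$. Monotonicity of $\mathcal Q$ gives simultaneous coverage. The same argument gives uniform coverage over any class of models with $F\in\mathcal F$ on which $\mathbb P(\mathcal R_n)\to1$ uniformly.

**Proof of Theorem 3.1(2).** On the same event, for each $\theta<\beta$, both $|\hat G^\pm-G_0|$ and $|\hat H^\pm-H_0|$ are bounded by
$$\Delta(x)=C\min\{\eta(1+x)^{-\theta/2}+\eta^2,\ (1+x)^{-r}\}.$$
In $\varepsilon(\Delta)$, write $2^j=n^s$. There are $O(\log n)$ terms with $s\le1/r$, and each is
$$\lesssim n^{g(s)-(1+\theta s)/2}+n^{g(s)-1}.$$
If $\beta<\infty$, this is at most $2n^{-\rho+\beta-\theta}$. If $\beta=\infty$, the choice $\theta=2\theta_*$ makes it at most $2n^{-\rho}$.

For $s>1/r$, concavity gives $g(s)-rs\le-rs\{1-g(1/r)\}$. These terms are bounded by a geometric series with sum $O(n^{-\rho})$. Thus $\varepsilon\le n^{-\rho+\epsilon/2}$ for suitable $\theta$.

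We may assume $\epsilon<\rho$. Lemmas B.1(i) and A.1(ii) show that the change of innovation laws moves $\log Q$ by $\lesssim\varepsilon$. The changes in the coefficients and the state move it by $O(h\eta)$. As $\rho\le1/2$, the length bound follows.

Finally, $n^{-1}\sum|\hat X_i|^r<M$ with probability tending to one. Then $\hat G$ and $\hat H$ lie in their bands, so the point estimator lies in the interval.

**Proof of Theorem 3.1(3).** We use the two-point method for interval lengths (see Low, 1997). Put
$$F_n=F_0+\delta_n(F^{(1)}-F^{(0)}),\qquad F^{(0)}=F_0(\cdot\mid[-1,0]).$$
Choose $F^{(1)}$ and $\delta_n$ according to which term attains $\rho$.

- If $\rho=R(1/\beta)$, take a minimiser $s$, with $s=0$ and $\beta s=0$ if $\beta=\infty$. Let $F^{(1)}=F_0(\cdot\mid(n^s,\infty))$ and $\delta_n=n^{-(1+\beta s)/2-\epsilon}$. Then $\chi^2(F_n,F_0)=o(1/n)$ and $\delta_n/\overline F_0(n^s)\to0$.
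- Otherwise take $s=1/r$. Let $F^{(1)}$ be uniform on $[n^s,2n^s]$, and let $\delta_n=n^{-1-\epsilon}$.

In both cases the $r$th moments converge, so $F_n\in\mathcal F$ for large $n$. Moreover, the total variation distance between the two laws of $(X_i)_{i\le n}$ tends to zero.

Under $F_n$, the variable $|X|$ is stochastically larger, and the law of $X^+$ moves mass $\delta_n$ from zero to $F^{(1)}$. Consequently
$$P_n(T>y)\ge P(T>y)+\delta_n\int P(\Sigma>y/x)\,F^{(1)}(dx)\ge P(T>y)+\delta_nP(\Sigma>yn^{-s}). \tag{D.1}$$

If $\rho\ge0$, take $y=Qe^t$ with $t=n^{-\rho-2\epsilon}$. By Lemma A.1, the right side is at least
$$p\{1-n^{-\rho-2\epsilon+o(1)}+n^{-\rho-\epsilon+o(1)}\}>p .$$
If $\rho<0$, take $y=Qn^c$ with $c$ and $\epsilon$ small. By continuity of $J$, the last term of (D.1) alone exceeds $p$.

In either case the perturbed quantile is at least $y$. Both quantiles are functions of $(X_i)_{i\le n}$. A locally honest interval therefore contains both with $\mathbb P_0$-probability at least $1-2\alpha-o(1)$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

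**Proof of Remark 3.4.** Use the first perturbation above, with $s\le1/(\beta+2\nu)$ attaining $R(1/(\beta+2\nu))$. Above $n^s$ it multiplies $f_0$ by a constant $1+o(n^{-\nu s})$. After adjusting $C_+$ by this factor, SOC holds uniformly in $n$.

The preceding argument then applies for $\tau>0$. For $\tau=0$, the integral in (D.1) is at least $F^{(1)}(y/\sqrt\omega,\infty)=p\,n^{g(s)+o(1)}$, which gives the same conclusion. ∎

**Proof of Corollary 3.2.** Suppose first that $\tau>0$. If $g(1/r)<1$, then $R(1/\beta)>0$, because $g(s)\le\beta s$ and $g(1/\beta)<1$. By Theorem 3.1, feasibility is therefore equivalent to $g(1/r)<1$. This in turn is equivalent to
$$\Gamma(\tau):=J_\tau^{-1}(\lambda)-J_\tau^{-1}(\lambda-1)>1/r .$$
Likewise, $\Gamma(\tau)<1/r$ implies $\rho<0$.

The function $\mathsf z=J_1^{-1}$ is concave. Its slope equals $1/\kappa$ near zero and tends to $1/\beta$ at infinity. Since $J_\tau(v)=\tau J_1(v/\tau)$,
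$$\Gamma(\tau)=\int_{\lambda-1}^\lambda\mathsf z'(y/\tau)\,dy .$$
Hence $\Gamma$ is continuous and nondecreasing, with limits $1/\beta$ at zero and $1/\kappa$ at infinity. This proves parts 1 and 2 for $\tau>0$.

If $\Lambda$ is differentiable at $r$, convex duality shows that $\mathsf z'>1/r$ below $\mathcal I_r$ and $\mathsf z'<1/r$ above it. Thus $\Gamma(\tau_c)=1/r$ forces $\lambda-1<\tau_c\mathcal I_r<\lambda$. Decreasing $\tau$ from $\tau_c$ strictly decreases the integrand on a set of positive measure. This gives part 3 for $\tau>0$.

If $\tau=0$, bound (A.2), which needs only MC, gives $Q\le n^{\lambda/\beta+o(1)}$. Move mass $n^{-\lambda+\epsilon}$ to the point $n^{(\lambda-2\epsilon)/r}$. For small $\epsilon$ this is a perturbation whose sample law is at vanishing total variation distance from the true one. Its quantile is at least $\sqrt\omega\,n^{(\lambda-2\epsilon)/r}\ge n^cQ$. The two-point argument finishes the proof. ∎

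### E. Proof of Theorem 3.3

**Step 1: the fitted laws.** In version (N), choose $\theta_*<\theta<\vartheta<\beta/2$. Put $\Delta(x)=n^{-1/2}(1+x)^{-\theta}$ and $k=n$, and let $\mathsf S$ be the identity. Then $\Delta_1\le\Delta$ and $\Delta_2\le n^{-c}\Delta$.

In version (P), take $\vartheta=\beta/2$ and $k=nu^{-\beta}$. On $[0,u]$, put $\Delta=\Delta_1$ and $\mathsf SL=L$. For $x>u$, put
$$\Delta(x)=\Delta_1(u)(x/u)^{-\beta+1/\log n},$$
$$\mathsf SL(x)=\Big(\frac xu\Big)^{-\beta}\Big[L(u)+\beta\log\frac xu\,\Big\{\beta\int_u^\infty L(y)\frac{dy}y-L(u)\Big\}\Big].$$
The linear map $\mathsf S$ is the derivative of the splicing operation at an exact Pareto tail. We have
$$\Delta_1(u)\asymp k^{-1/2}G_0(u),\qquad \Delta_2\le Ck^{-1/2}\Delta_1\ \text{ on }[0,u],\qquad \int_u^\infty\Delta_2(y)\frac{dy}y\lesssim k^{-1/2}\Delta_1(u).$$
For $x\ge u$, SOC gives $G_0(x)=G_0(u)(x/u)^{-\beta}\{1+O(u^{-\nu})\}$. The choice of $s_0$ gives $u^{-\nu}\le n^{-c}k^{-1/2}$. By Lemma C.2, $|\tilde G(u)/G_0(u)-1|+|\beta\tilde\gamma-1|\lesssim k^{-1/2}$, so the fitted tail may be expanded in these two quantities.

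In both versions, Lemma C.2 therefore yields
$$|\tilde G-G_0|\lesssim\Delta,\qquad |\tilde G-G_0-\mathsf SL|\le n^{-c}\Delta ,$$
and likewise for $\tilde H$. Condition (B.1) follows from Lemma C.2 and, above $u$, from the explicit form of $\mathsf SL$.

Moreover $\varepsilon(\Delta)=n^{-\rho^\star+o(1)}$. In version (P), the terms above $u$ do not change this exponent, because $g$ is bounded and has slope at most $\beta$. After enlarging $\Delta$ by a factor $n^{o(1)}$, Lemma B.1 applies with probability tending to one.

**Step 2: linearisation.** Replace $\log V(\xi)$ by its first-order expansion at $\xi_0$, using the coupled pair of Lemma C.1. This changes $\log Q$ and $\log\tilde Q$ by $\lesssim1/n$. It also makes the state independent of the first $n-l$ innovations; compare Beutner et al. (2021).

The resulting $\log\Sigma_\xi$ has first and second derivatives $\lesssim1$. Expand $E\overline F_0(Qe^t/\Sigma_\xi)$ in $(t,\xi)$, bounding the derivatives by Lemma A.1(i), and add the expansion of Lemma B.1(ii). Let $\tilde P$ denote the fitted model. Uniformly for $|t|\le\varepsilon^{3/4}$ and $|\xi-\xi_0|\le n^{-1/2}\log n$,
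$$\frac{\tilde P(T>Qe^t)}p=1+\pi'(0)t+\frac1n\sum_iw_i\Big\{\varphi(X_i)-\int\varphi\,dF_0\Big\}+\mathbf a_n^\top(\xi-\xi_0)+O(n^{-c}\varepsilon). \tag{E.1}$$
The vector $\mathbf a_n$ combines the direct effect of $\xi$ with the drift in $L$. By (B.2) and $|xG_0'(x)|\le C(1+x)^{-2\vartheta}$, we have $|\mathbf a_n|\lesssim1$. The function $\varphi$ is
$$\varphi(x)=p^{-1}\Big\{\varphi_0(x^+)+\sum_{1\le m<h}\varphi_m(|x|)\Big\}.$$
Here $\varphi_m=\phi_m$, except above $u$ in version (P). There $\varphi_m(x)=\mathsf A_m+\mathsf B_m\{\beta\log(x/u)-1\}$, with
$$\mathsf A_m=\phi_m(u)+\int_{[u,\infty)}(y/u)^{-\beta}d\phi_m(y),\qquad \mathsf B_m=\beta\int_{[u,\infty)}(y/u)^{-\beta}\log(y/u)\,d\phi_m(y).$$
Both coefficients are nonnegative and $\lesssim p\,\Phi(u)$.

By Lemma B.1(i), the random terms in (E.1) sum to $\lesssim\varepsilon$ in absolute value. Since $-\pi'(0)=n^{o(1)}$, we can invert (E.1). Inserting (C.1) gives
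$$\log\frac{\tilde Q}Q=\frac1{n|\pi'(0)|}\sum_iw_i\psi_i+O_{\mathbb P}(n^{-c}\varepsilon), \tag{E.2}$$
where
$$\psi_i=\varphi(X_i)-\int\varphi\,dF_0+\tfrac12\mathbf a_n^\top\mathbf I^{-1}D_i(X_i^2-1).$$
The last $l$ terms contribute $\lesssim1/n$, and we discard them. Conditionally on the coupled state, $\varphi$ and $\mathbf a_n$ are deterministic, and the remaining $\psi_i$ are stationary martingale differences.

**Step 3: the variance.** Put $N=n^{1/2-\rho^\star}$. In version (N), $|\varphi(x)|\lesssim(1+|x|)^{\theta_*}$. In version (P),
$$|\varphi(x)|\lesssim\Phi\big(1+\min(|x|,u)\big)\{1+\log^+(|x|/u)\},$$
and $\Phi(x)\le\min(x^\beta,Nx^{\beta/2})$ on $[1,u]$. In both versions, for small $\iota>0$,
$$\|\varphi\|_1\lesssim1,\qquad \|\varphi\|_2+\|\psi_1\|_2\lesssim N,\qquad \mathbb E|\psi_1|^{2+\iota}\lesssim N^{2+\iota}(n/k)^{\iota/2}. \tag{E.3}$$

We claim that $\|\psi_1\|_2\gtrsim N$. By conditioning on $D_1$, it suffices to prove this for the $L^2(F_0)$ distance from $\varphi$ to the span of $1$ and $x^2$.

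If $N=1$, then $\tau>0$. Choose $x_0>0$ with $f_0\ge c$ on $[-2x_0,2x_0]$. For $x\in[x_0,2x_0]$, Lemma A.1 gives
$$\varphi(x)-\varphi(-x)=p^{-1}P(\Sigma>Q/x)=n^{o(1)}.$$
Thus $\varphi$ is at distance $\gtrsim1$ from every even function.

If $N$ is a positive power of $n$, we are in version (P). When $\tau>0$ and $s<s_0$, we have $\varphi\ge p^{-1}P(\Sigma>Qn^{-s})\gtrsim n^{g(s)}$ on $(n^s,u]$. This interval has probability $n^{-\beta s+o(1)}$. When $\tau=0$, we have on $(ue^{1/\beta},\infty)$
$$\varphi\ge\mathsf A_0/p\ge(u\sqrt\omega/Q)^\beta/p\gtrsim u^\beta .$$
Either way, $\|\varphi\|_2\gtrsim N$. Since $X_1^2\in L^{2+\iota}$, Hölder's inequality and interpolation between the first two bounds of (E.3) give $\int|\varphi|(1+x^2)\,dF_0\lesssim N^{1-c}$. The projection on the span of $1$ and $x^2$ is therefore negligible, and the claim follows.

**Step 4: the limits.** Set
$$\varsigma_n=\frac{\|\psi_1\|_2}{\sqrt n\,|\pi'(0)|}=n^{-\rho^\star+o_{\mathbb P}(1)} .$$
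The conditional variance of $\psi_i$ is a quadratic polynomial in $D_i$, with coefficients $\lesssim N^2$. By Lemma C.1, its average is $\|\psi_1\|_2^2\{1+o_{\mathbb P}(1)\}$. By (E.3), the Lyapunov ratio is $\lesssim k^{-\iota/2}$, which tends to zero.

The martingale central limit theorem and (E.2), with unit weights, give the limit for $\hat Q$. The same conditions imply
$$\frac{\sum_i\psi_i^2}{n\|\psi_1\|_2^2}\to1,\qquad \frac{\max_i|\psi_i|}{\sqrt n\,\|\psi_1\|_2}\to0$$
in probability (Hall and Heyde, 1980, Theorem 2.23 and Corollary 3.1). Subtracting the two versions of (E.2) gives
$$\log(\tilde Q/\hat Q)=\frac1{n|\pi'(0)|}\sum_i(w_i-1)\psi_i+o_{\mathbb P}(\varsigma_n).$$
The Lindeberg theorem, applied conditionally on everything except the weights, proves part 1. Part 2 follows from the convergence of the standardised posterior quantiles.

**Step 5: perturbations.** Assume $2\theta_*<r$, and take $\vartheta=r/2$ in Step 1. By contiguity, all the preceding statements in probability remain true under $\mathbb P_n$.

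Contiguity also bounds the Hellinger distance between $F_n$ and $F_0$ by $Cn^{-1/2}$. Thus, for every Borel set $B$,
$$|F_n(B)-F_0(B)|\le C\{(F_0(B)/n)^{1/2}+1/n\}.$$
Together with the moment bound, this shows that the survival functions under $F_n$ obey the size and oscillation bounds of Lemma C.2. By Lemma B.1, the perturbed quantile $Q_n$ satisfies
$$\log(Q_n/Q)=|\pi'(0)|^{-1}\int\varphi\,d(F_n-F_0)+O(n^{-1/2-c}).$$
Subtracting this from (E.2) centres $\varphi(X_i)$ under $F_n$.

It remains to centre $X_i^2$. Let $\mathbf e$ have entries $2$ at $\log\omega$ and at each $\log a_j$, and zero elsewhere. Then $\sigma_i(\xi+t\mathbf e)=e^t\sigma_i(\xi)$, so $\mathbf e^\top D_i=1$ and $\mathbf I^{-1}\mathbb ED_1=\mathbf e$. In version (N), this shift leaves the fitted quantile unchanged. Inverting (E.1) at $\xi_0$ and at $\xi_0+n^{-1/2}\mathbf e$ therefore gives $|\mathbf a_n^\top\mathbf e|\le n^{-c}$, with probability tending to one.

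As $r>4$, the Hellinger bound gives $\int x^2dF_n=1+O(n^{-1/2})$. Centring $X_i^2$ under $F_n$ thus changes (E.2) by $O_{\mathbb P}(n^{-1/2-c})$.

Finally, $\varphi(X)$ and $X^2$ have moments of order $2+\iota$ that are $\lesssim1$ under both laws. The laws are $O(n^{-1/2})$ apart in total variation, so the conditional variances change by $O(n^{-c})$. The martingale central limit theorem applies under $\mathbb P_n$ with the same $\varsigma_n$, which proves part 3. ∎
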